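# Making all points Pareto in growing dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ independent uniform points in $[0,1]^{d_n}$, where $d_n$ is at least a constant multiple of $\log n$ and $n^22^{-d_n}\to\infty$. We ask how many points must be deleted so that no remaining point dominates another, and how likely it is that no deletion is needed. We prove that the two questions have the same answer: the least number of deletions is asymptotic to minus the logarithm of this probability.

We determine their common order throughout this range. The Poisson prediction $n^22^{-d_n}$ is correct down to $d_n=2\log n$, where it breaks down in a window of width $\sqrt{\log n}$ with an explicit Gaussian profile. For $d_n\sim\alpha\log n$ with $0<\alpha<2$, we obtain an asymptotic formula that is explicit up to a constant depending on $\alpha$. We also locate the points that have to be deleted.

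## 1. Introduction and overview

Let $X_1,\dots,X_n$ be independent and uniform in $[0,1]^d$. Write $x\preceq y$ if $x^k\le y^k$ for every coordinate $k$. A sample point is Pareto if no other sample point lies below it, and $K_{n,d}$ denotes the number of Pareto points. Thus $K_{n,d}=n$ exactly when the sample is an antichain.

Bollobás and Brightwell [BB95] showed that this event has a sharp threshold at $d=\frac2{\log2}\log n$. Ilienko and Jin [IJ26] proved that, in the critical window, finite-dimensional projections of the non-Pareto points converge to a Poisson process. In particular, in that window,
$$-\log\mathbb P\{K_{n,d}=n\}\sim n^22^{-d}.\tag{1.1}$$
Below the window, $n-K_{n,d}$ diverges, with Gaussian and stable fluctuations identified in [BIJM26]. For $d\sim\alpha\log n$ with $\alpha<1$, almost all points are non-Pareto [JZ23].

We ask how far the sample then is from having only Pareto points. There are two natural measures:
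$$H_{n,d}=-\log\mathbb P\{K_{n,d}=n\},$$
and the least number $R_{n,d}$ of points whose deletion leaves an antichain. Deleting all non-Pareto points works, but it can be wasteful, since one low point may be responsible for many of them.

For fixed $d\ge2$, the two measures have different orders. Brightwell [B92] showed that the width $n-R_{n,d}$ is of order $n^{1-1/d}$, so that $R_{n,d}\sim n$. On the other hand, $H_{n,d}\sim\frac n{d-1}\log n$; see Elvey Price and Park [EP26], who also establish a linear correction. When $d\sim\alpha\log n$, a direct use of Janson's inequality [JLR90] extends (1.1) as long as $n^33^{-d}=o(n^22^{-d})$, which holds for $\alpha>1/\log\frac32\approx2.466$. We know of no earlier determination of the order of $H_{n,d}$ or $R_{n,d}$ across the logarithmic range.

Theorem 2.1 shows that, whenever $\liminf d/\log n>0$ and $n^22^{-d}\to\infty$,
$$\mathbb P\{K_{n,d}=n\}=\exp\bigl(-(1+o(1))\,\mathbb ER_{n,d}\bigr),$$
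and it gives the order of the exponent. For $d\sim\alpha\log n$ with $0<\alpha<2/\log2$, both measures equal $n^{\tau(\alpha)+o(1)}$, where
$$\tau(\alpha)=\min_{b\ge1}\frac{2b-\alpha\log\kappa(b)}{2b-1},\qquad\kappa(b)=\frac{4^b\,\Gamma(b+1)^2}{\Gamma(2b+1)}.\tag{1.2}$$
The choice $b=1$ corresponds to (1.1), and it is optimal exactly when $\alpha\ge2$. (The value $2$ also occurs in the moment estimates of [BIJM26, Section 4].) Theorem 2.2 describes this transition. The exponent $\tau(\alpha)$ is always less than $1$; for example, $\tau(2)\approx0.614$ and $\tau(1)\approx0.955$. So for $0<\alpha<1$, although almost every point is non-Pareto, deleting a polynomially small fraction of the sample makes all the others Pareto. Theorem 2.3 says where this fraction lies.

The two measures agree because both are governed by an equation $p=\mathrm e^{-Tp}$, with $T$ an integral operator. For $R_{n,d}$, this is the matching recursion of Karp and Sipser [KS81]; see also [BLS13]. For $H_{n,d}$, it is the hard-core recursion of Weitz [W06], in the continuum form of Michelen and Perkins [MP23]. Recursions of this kind were applied to non-existence probabilities in [JPPS26a, JPPS26b]. The contraction argument of [MP23] requires expected degrees below $\mathrm e$, whereas we need arbitrarily large ones. We replace contraction by an approximate scale invariance, which becomes visible after a suitable change of coordinates.

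## 2. Main results

Throughout, we assume that
$$\liminf_{n\to\infty}\frac{d_n}{\log n}>0,\qquad d_n-\frac2{\log2}\log n\to-\infty.\tag{2.1}$$

Put $g=\log\kappa$ and $a(b)=g(b)-(b-\frac12)g'(b)$. Since $\kappa(b)=\sqrt\pi\,\Gamma(b+1)/\Gamma(b+\frac12)$, we have $g'>0>g''$, and $a$ increases from $a(1)=\frac12$ to infinity. The ratio in (1.2) has derivative $2(\alpha a(b)-1)/(2b-1)^2$. Its minimizer $b(\alpha)$ therefore equals $1$ for $\alpha\ge2$. For $\alpha\le2$, it solves $a(b)=1/\alpha$, and then $\tau(\alpha)=1-\alpha g'(b(\alpha))/2<1$. Define
$$b_n=b\Bigl(\frac{d_n}{\log n}\Bigr),\qquad\omega_n=\frac1{1+(b_n-1)\sqrt{d_n}},\qquad M_n=\left(\frac{(n\omega_n)^{2b_n}}{\kappa(b_n)^{d_n}}\right)^{1/(2b_n-1)}.\tag{2.2}$$
Equivalently, $M_n=\omega_n^{2b_n/(2b_n-1)}n^{\tau(d_n/\log n)}$. In particular, $M_n=n^22^{-d_n}$ when $d_n\ge2\log n$. Under (2.1), the sequence $(b_n)$ is bounded, $M_n\to\infty$, and $M_n=o(n)$. We write $\asymp$ for equality up to positive constant factors.

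**Theorem 2.1.** *Under (2.1),*
$$\mathbb ER_{n,d_n}\sim H_{n,d_n}\asymp M_n,\qquad\frac{R_{n,d_n}}{H_{n,d_n}}\to1\quad\text{in }L^2.$$

The next result gives the exact range of validity of (1.1). By Theorem 2.1, it applies equally to $\mathbb ER_{n,d_n}$.

**Theorem 2.2.** *Assume (2.1), and let $c_n=(d_n-2\log n)/\sqrt{2\log n}$.*

*(i) If $c_n\to\infty$, then $H_{n,d_n}\sim n^22^{-d_n}$.*

*(ii) If $c_n\to c\in\mathbb R$, then*
$$H_{n,d_n}\sim\mathbb P\{Z_1\le c,\ Z_2\le c\}\,n^22^{-d_n},$$
*where $Z_1,Z_2$ are jointly Gaussian standard variables with correlation $\frac{2\pi^2}3-7\approx-0.420$.*

*(iii) If $c_n\to-\infty$, then $H_{n,d_n}=o(n^22^{-d_n})$. If moreover $d_n/\log n\to\alpha\in(0,2)$, then $H_{n,d_n}\sim C(\alpha)M_n$, where $C(\alpha)\in(0,\infty)$ depends only on $\alpha$.*

We do not obtain a closed form for $C(\alpha)$. For $d_n=\alpha\log n+O(1)$ with $0<\alpha<2$, part (iii) gives
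$$H_{n,d_n}\asymp n^{\tau(\alpha)}(\log n)^{-b(\alpha)/(2b(\alpha)-1)}.$$

To describe the deleted points, let $Q_b$ be the quantile function of $\mathsf{Beta}(b,b)$, and let $G_b$ be the distribution function with density $2Q_b$ on $[0,1]$. Put $\bar x=(1-x^1,\dots,1-x^d)$. Call $x$ *$\varepsilon$-regular* if the empirical distribution function of the coordinates of $x$, or of $\bar x$, is uniformly within $\varepsilon$ of $G_{b_n}$. An *optimal set* is a set of $R_{n,d}$ sample points whose deletion leaves an antichain.

**Theorem 2.3.** *Assume (2.1) and fix $\varepsilon>0$. With probability tending to $1$, every optimal set contains at most $\varepsilon R_{n,d_n}$ points that are not $\varepsilon$-regular.*

For $d_n\ge2\log n$, the density is $2Q_1(z)=2z$, the one found in [IJ26] for non-Pareto points at criticality. Below $2\log n$, it changes with the ratio $d_n/\log n$.

## 3. Proof of Theorem 2.1

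We first show that, in a Poisson graph with few short cycles, the probability of having no edge and the size of a maximum matching are controlled by the same sequence of iterates (Lemma 3.1). We then extract such a graph from the sample (Lemmas 3.2–3.4). The main step is to prove that the even and odd iterates merge (Lemmas 3.5 and 3.6).

Let $S\subset\mathbb R^d$ be a Borel set with a measurable, symmetric, irreflexive relation $\leftrightarrow$, and put $N(x)=\{y:y\leftrightarrow x\}$. For a finite diffuse measure $\Lambda$ on $S$, this relation turns a Poisson process of intensity $\Lambda$ into a graph. Let $\mathrm e^{-H(\Lambda)}$ be the probability that the graph has no edge, and let $\nu(\Lambda)$ be the expected size of its maximum matching. Set
$$Tf(x)=\int_{N(x)}f\,d\Lambda,\qquad\mathcal E=\frac12\int T1\,d\Lambda,$$
so that $\mathcal E$ is the expected number of edges. Also define
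$$Z(\Lambda)=\mathrm e^{\Lambda(S)-H(\Lambda)}=\sum_{j\ge0}\frac{\Lambda^j\{\text{tuples with no adjacent pair}\}}{j!},\qquad\rho_\Lambda(x)=\frac{Z(\Lambda|_{S\setminus N(x)})}{Z(\Lambda)}\in(0,1].$$
Termwise differentiation gives, for Borel $B\subset S$,
$$\frac d{dt}\log Z\bigl((1-t\mathbf 1_B)\Lambda\bigr)=-\int_B\rho_{(1-t\mathbf 1_B)\Lambda}\,d\Lambda.$$
Taking $B=N(x)$ yields a variant of [MP23, Theorem 8]:
$$\rho_\Lambda(x)=\exp\Bigl(-\int_{N(x)}\int_0^1\rho_{(1-t\mathbf 1_{N(x)})\Lambda}(y)\,dt\,\Lambda(dy)\Bigr).\tag{3.1}$$

Let $q_\Lambda(x)$ be the probability that adding the vertex $x$ does not enlarge the maximum matching. Taking $B=S$ above, and applying the Mecke formula to points with uniform arrival times, we get respectively
$$H(s\Lambda)=\int_0^s\!\!\int(1-\rho_{t\Lambda})\,d\Lambda\,dt,\qquad\nu(s\Lambda)=\int_0^s\!\!\int(1-q_{t\Lambda})\,d\Lambda\,dt.\tag{3.2}$$
Both integrands lie between $0$ and $tT1$. Hence, for $0\le s\le s'$,
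$$H(s'\Lambda)-H(s\Lambda),\ \ \nu(s'\Lambda)-\nu(s\Lambda)\ \in\ [0,(s'^2-s^2)\mathcal E].\tag{3.3}$$
If $T1\le D$, then (3.1) gives $\rho_{\Lambda'}\ge\mathrm e^{-D}$ for all $\Lambda'\le\Lambda$. A second application gives $\rho_{t\Lambda}\le\exp(-t\mathrm e^{-D}T1)$ for $t\le1$. Therefore
$$\mathrm e^{-2D}\mathcal E\le H(\Lambda)\le\mathcal E.\tag{3.4}$$

For $s\in[0,1]$, define $p_0=0$ and $p_{k+1}=\exp(-sTp_k)$. Let $I_k(x)$ be the closed interval with endpoints $p_k(x)$ and $p_{k+1}(x)$. The map $f\mapsto\mathrm e^{-sTf}$ reverses order, so these intervals are nested. Moreover, if $f\in I_k$ pointwise, then $\mathrm e^{-sTf}\in I_{k+1}$ pointwise. For $j\ge3$, let
$$\gamma_j(x)=\int_{N(x)}T^{j-2}\mathbf 1_{N(x)}\,d\Lambda$$
be the measure of the closed walks of length $j$ from $x$.

**Lemma 3.1.** *Suppose that $T1\le D$. For $k\ge1$ and $s\in[0,1]$, both $f=\rho_{s\Lambda}$ and $f=q_{s\Lambda}$ satisfy*
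$$\int\operatorname{dist}(f(x),I_k(x))\,\Lambda(dx)\le C_{k,D}\sum_{j=3}^{2k+1}\int\gamma_j\,d\Lambda.$$

*Proof.* Set $e_0=0$ and $e_{k+1}=Te_k+\sum_{j=3}^{k+2}\gamma_j$. We claim that, if $\Lambda'\le s\Lambda$ agrees with $s\Lambda$ outside a set $B$, then
$$\operatorname{dist}(\rho_{\Lambda'},I_k)\le\sum_{j=1}^kT^j\mathbf 1_B+e_k.$$
This is clear for $k=0$. Assume it for $k$ and fix $x$. By (3.1), $-\log\rho_{\Lambda'}(x)=\int_{N(x)}f\,d\Lambda'$, where $f$ is an average of functions to which the hypothesis applies with the set $B\cup N(x)$. Let $\tilde f(y)$ be the point of $I_k(y)$ nearest to $f(y)$. Then
$$\Bigl|\int_{N(x)}f\,d\Lambda'-sT\tilde f(x)\Bigr|\le T\mathbf 1_B(x)+\sum_{j=1}^k\bigl(T^{j+1}\mathbf 1_B(x)+\gamma_{j+2}(x)\bigr)+Te_k(x).$$
Since $\mathrm e^{-sT\tilde f(x)}\in I_{k+1}(x)$, the claim follows. Taking $B=\emptyset$ and using $\int Th\,d\Lambda\le D\int h\,d\Lambda$ for $h\ge0$ proves the lemma for $\rho$.

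For $q$, call a vertex of a finite graph $G$ *avoidable* if some maximum matching misses it. A vertex $x$ is avoidable in $G$ if and only if none of its neighbors is avoidable in $G-x$. Suppose that the ball of radius $k$ about $x$ induces a tree. Label a vertex of this tree $1$ if it is avoidable once its ancestors are removed from $G$, and $0$ otherwise. At depths less than $k$, a label is $1$ exactly when all the children have label $0$. By monotonicity, the root label lies between the two values obtained by setting all labels at depth $k$ to $0$, or all to $1$.

Consider the branching process started at $x$ in which a particle at $y$ has Poisson offspring of intensity $s\Lambda|_{N(y)}$. For its genealogical tree, these two values have means $p_k(x)$ and $p_{k+1}(x)$. Breadth-first exploration of the Poisson graph from the added vertex $x$ is obtained from this process by discarding children adjacent to an earlier explored vertex. Thus the ball equals the genealogical tree, unless two particles of generation at most $k$, other than a parent and its child, are adjacent.

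Such a pair closes a cycle of length $j\in[3,2k+1]$ through its last common ancestor, of generation $i<k$. For each choice of $i$ and of the two branch lengths, the expected number of such pairs is at most $T^i\gamma_j(x)$. Summing and integrating over $x$ completes the proof. ∎

We return to the sample and drop the index $n$. For later use, Lemmas 3.2–3.6 allow $b$ to be any bounded sequence in $[1,\infty)$, with $\omega$ and $M$ defined from it as in (2.2), provided that $M\to\infty$ and $M=o(n)$. Positive constants $c_0,C$ depend only on the bound for $b$. Constants $C_r$ may also depend on a truncation level $r\in\mathbb R$, which is fixed as $n\to\infty$. Note that $\omega\sqrt d\ge1/b$.

Apply $Q_b$ to every coordinate. This preserves the order, commutes with $x\mapsto\bar x$, and gives the points the law $\lambda=\mathsf{Beta}(b,b)^{\otimes d}$. Put
$$\mu=\mathsf{Beta}(b+1,b)^{\otimes d},\qquad u(x)=\sum_{k=1}^d\log(2x^k)-\log\frac{n\omega}M.$$
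Let $\Pi(x,\cdot)$ be the law of $(1-x^kV_k)_{k\le d}$, where the $V_k$ are independent $\mathsf{Beta}(b,1)$ variables. In dimension one, comparison of densities gives
$$\mu(dx)=2x\,\lambda(dx),\qquad\mathbf 1\{\bar y\le x\}\lambda(dy)=\kappa(b)^{-1}(2x)^b(2y)^{b-1}\Pi(x,dy).$$
Also, $\mu(dx)\Pi(x,dy)$ has density proportional to $(\bar x\bar y)^{b-1}\mathbf 1\{x+y\ge1\}$, so $\Pi$ is reversible with respect to $\mu$. Taking products and using (2.2), we obtain
$$n\lambda(dx)=\frac M\omega\,\mathrm e^{-u(x)}\mu(dx),\qquad n\mathbf 1\{\bar y\preceq x\}\lambda(dy)=\frac1\omega\,\mathrm e^{bu(x)+(b-1)u(y)}\Pi(x,dy).\tag{3.5}$$
The purpose of the new coordinates is that both factors in (3.5) depend on the single statistic $u$.

Let $U=\{x:\sum_kx^k>d/2\}$. Hoeffding's inequality gives $\mu(U^c)\le\mathrm e^{-c_0d}$.

**Lemma 3.2.** *Let $Y$ be $u$ under $\Pi(x,\cdot)$ for some $x\in U$, or $u$ under $\mu$ with at most $d/2$ summands omitted. An arbitrary constant may be added to $Y$. Then*
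$$\mathbb E[\mathrm e^{(b-1)Y};Y\le r]\le C\mathrm e^{(b-1)r}\omega,\qquad\mathbb E[\mathrm e^{-Y};Y>r]\le C\mathrm e^{-r}d^{-1/2}.$$

*Proof.* The summands of $Y$ are independent and have uniformly bounded third absolute moments. At least $d/3$ of them have variance at least $c_0$; in the first case, this holds because each $x\in U$ has at least $d/3$ coordinates in $[\frac14,1]$. By the Berry–Esseen theorem, $Y$ falls in any unit interval with probability at most $Cd^{-1/2}$. Summing over unit intervals gives the second bound. It also bounds the first expectation by
$$C\mathrm e^{(b-1)r}\min\Bigl\{1,\frac1{(b-1)\sqrt d}\Bigr\}\le2C\mathrm e^{(b-1)r}\omega.\qquad∎$$

From now on, take
$$A=\{x\in U:u(x)\le r\},\qquad S=A\cup\bar A,\qquad\Lambda=n\lambda|_S,$$
where $\bar A$ is the reflection of $A$. The sets $A$ and $\bar A$ are disjoint. We join $x\in A$ to $\bar y\in\bar A$ when $\bar y\preceq x$, which defines a bipartite graph.

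The operator $T$ preserves reflection-invariant functions, and we identify these with functions on $A$. For $f:A\to[0,1]$, (3.5) and Lemma 3.2 give
$$Tf=\mathrm e^{bu}\,\Pi F\ \text{ on }A,\qquad F:=\omega^{-1}\mathrm e^{(b-1)u}f\mathbf 1_A\le C_r\sqrt d,\qquad\Pi F\le C_r\ \text{ on }U.\tag{3.6}$$

Let $\mathcal T$ be a tree on $\{1,\dots,v\}$, $v\ge2$. Let $m(\mathcal T)$ be the $\Lambda^v$-measure of the tuples that are adjacent along all edges of $\mathcal T$. If $(\xi_i)$ is the stationary $\Pi$-chain indexed by $\mathcal T$, then (3.5) gives
$$m(\mathcal T)=\frac{2M}{\omega^v}\,\mathbb E\Bigl[\prod_{i=1}^v\mathrm e^{(b\deg(i)-1)u(\xi_i)};\ \xi_1,\dots,\xi_v\in A\Bigr].\tag{3.7}$$
For a single edge, $m(\mathcal T)=2\mathcal E$.

**Lemma 3.3.** *We have $T1\le C_r$ and $\mathcal E\le C_rM$. Moreover, $\int\gamma_j\,d\Lambda=o(M)$ for each fixed $j\ge3$.*

*Proof.* The first bound follows from (3.6). Together with (3.5) and Lemma 3.2, that formula also gives
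$$\mathcal E\le C_rM\omega^{-1}\,\mathbb E_\mu[\mathrm e^{(b-1)u};u\le r]\le C_rM.$$

There are no odd cycles. For even $j$, use (3.7) for a path on $j$ vertices, with the extra condition $\bar\xi_j\preceq\xi_1$. This bounds $\int\gamma_j\,d\Lambda$ by $O(Md^{j/2})\,\mathbb P\{\bar\xi_j\preceq\xi_1\}$. In a single coordinate, with probability bounded away from zero, both ends of the path lie in $[0.3,0.4]$ and all other states lie in $[0.8,0.9]$. The extra condition then fails. Since the coordinates are independent, its probability is exponentially small in $d$. ∎

**Lemma 3.4.** *We have*
$$|H_{n,d}-H(\Lambda)|+|\mathbb ER_{n,d}-\nu(\Lambda)|\le\Bigl(\frac{C\mathrm e^{-r}}{\omega\sqrt d}+o(1)\Bigr)M.$$

*Proof.* Let $\tilde H_s$ and $\tilde R_s$ be the analogues of $H_{n,d}$ and $R_{n,d}$ for a Poisson sample of intensity $sn\lambda$, where $s\le2$. Call a point $z$ *heavy* if $u(z)>r$ or $u(\bar z)>r$. Call a comparable pair $\bar y\preceq x$ *stray* if $u(x),u(y)\le r$ but $x$ and $y$ are not both in $U$. Every comparable pair contains a heavy point, is stray, or is an edge of our graph.

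By (3.5) and Lemma 3.2, the expected number of heavy points plus stray pairs is at most
$$\Delta:=\frac{C\mathrm e^{-r}M}{\omega\sqrt d}+C_rMd\,\mathrm e^{-c_0d}.$$
We claim that
$$\nu(s\Lambda)\le\mathbb E\tilde R_s\le\nu(s\Lambda)+\Delta,\qquad H(s\Lambda)\le\tilde H_s\le H(s\Lambda)+\Delta.\tag{3.8}$$
The lower bounds are immediate. For the first upper bound, delete the heavy points, one point of each stray pair, and a minimum vertex cover of the graph. By König's theorem, this cover has the size of a maximum matching. For the second, note that having no heavy point, no stray pair, and no edge are three decreasing events. By the Harris inequality [LP17, Theorem 20.4], their intersection has probability at least the product of their probabilities. It remains to apply (3.3) to the relation formed by the stray pairs.

To pass to $n$ points, put $\delta=(M/n)^{1/3}$. Then $\delta\to0$, $\delta^2n/M\to\infty$, and eventually $\delta^2n\ge n^{1/3}$. Realize the Poisson samples with $s=1\pm\delta$ as the first $N^\pm$ terms of an infinite i.i.d. sequence, with $N^\pm$ independent of that sequence. Both $\mathbb P\{N^+<n\}$ and $\mathbb P\{N^->n\}$ are at most $\mathrm e^{-\delta^2n/4}$, and hence $\mathbb E[N^-;N^->n]\to0$. Monotonicity in the sample gives
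$$\mathbb P\{N^-\le n\}\mathrm e^{-H_{n,d}}\le\mathrm e^{-\tilde H_{1-\delta}},\qquad\mathrm e^{-\tilde H_{1+\delta}}\le\mathrm e^{-H_{n,d}}+\mathrm e^{-\delta^2n/4},$$
$$\mathbb E\tilde R_{1-\delta}-o(1)\le\mathbb ER_{n,d}\le\frac{\mathbb E\tilde R_{1+\delta}}{\mathbb P\{N^+\ge n\}}.$$
By (3.3), (3.8) and Lemma 3.3, both $\tilde H_{1+\delta}$ and $\mathbb E\tilde R_{1+\delta}$ are $O(M)$. In particular, $\mathrm e^{-\delta^2n/4}=o(\mathrm e^{-\tilde H_{1+\delta}})$. Finally, (3.3) shows that replacing $\Lambda$ by $(1\pm\delta)\Lambda$ changes $H$ and $\nu$ by $o(M)$. The lemma now follows from (3.8). ∎

The next estimate takes the place of contraction. The idea is that $\Pi F$ in (3.6) hardly changes when a few coordinates are resampled, while $u$ changes a lot. This permits integration by parts in $u$.

**Lemma 3.5.** *Uniformly over measurable $f_1,f_2:A\to[0,1]$, the functions $h_i=Tf_i$ satisfy*
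$$\int h_1\mathrm e^{-h_2}\,d\Lambda\le b\int h_1(1-h_2)\mathrm e^{-h_2}\,d\Lambda+o(M).$$

*Proof.* Write $h_i=\mathrm e^{bu}t_i$ with $t_i=\Pi F_i$, as in (3.6). Define
$$\Psi(y,t_1,t_2)=t_1\exp\bigl((b-1)y-t_2\mathrm e^{by}\bigr),\qquad\psi=\mathbf 1\{y\le r\}\,\partial_y\Psi.$$
By (3.5),
$$\int h_1(b-1-bh_2)\mathrm e^{-h_2}\,d\Lambda=\frac{2M}\omega\,\mathbb E_\mu[\psi(u,t_1,t_2);U].$$
We must therefore bound the last expectation from below by $-o(\omega)$.

We first remove the dependence of $t_1,t_2$ on a few coordinates, by a standard smoothing argument (cf. [M10]). In dimension one, $\Pi$ is self-adjoint on $L^2(\mu)$ and maps $x^j$ to a polynomial with leading term $(-1)^j\frac b{b+j}x^j$. The orthogonal polynomials thus form an eigenbasis, and $\Pi$ has norm $b/(b+1)$ on functions of mean zero.

In dimension $d$, let $F=\sum_{L\subset[d]}F_L$ be the orthogonal Hoeffding decomposition in $L^2(\mu)$. It follows that $t=\Pi F$ has components $t_L=\Pi F_L$, and that $\|t_L\|_2\le(\frac b{b+1})^{|L|}\|F_L\|_2$. Let $J$ be a uniformly random set of $l=\lceil d^{1/4}\rceil$ coordinates, and let $E_J$ integrate out these coordinates. For every $j\ge1$,
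$$\mathbb E\|t-E_Jt\|_2^2=\sum_L\mathbb P\{L\cap J\ne\emptyset\}\|t_L\|_2^2\le\frac{jl}d\|t\|_2^2+\Bigl(\frac b{b+1}\Bigr)^{2j}\|F\|_2^2.$$
By (3.6) and the bound on $\mu(U^c)$, we have $\|t_i\|_2^2\le C_r$ and $\|F_i\|_2^2\le C_rd$. Taking $j=\lceil C\log d\rceil$, we find a deterministic $J$ such that
$$\sum_{i=1}^2\|t_i-E_Jt_i\|_2^2\le C_rd^{-3/4}\log d=o(\omega).$$

Let $\tilde t_i$ be $E_Jt_i$ truncated at the constant that bounds $t_i$ on $U$. For $t_1,t_2\in[0,C_r]$, the function $\psi$ and its derivatives in $t_1,t_2$ are bounded in absolute value by $C_r\mathrm e^{(b-1)y}\mathbf 1\{y\le r\}$. By Lemma 3.2, this bound has $L^2(\mu)$-norm at most $C_r\sqrt\omega$ at $y=u$. The Cauchy–Schwarz inequality and $\mu(U^c)\le\mathrm e^{-c_0d}$ now yield
$$\mathbb E_\mu[\psi(u,t_1,t_2);U]=\mathbb E_\mu\psi(u,\tilde t_1,\tilde t_2)+o(\omega).$$

Write $u=u'+\zeta$, where $\zeta=\sum_{k\in J}\log(2x^k)$ is independent of $(u',\tilde t_1,\tilde t_2)$. The density of $\log x^k$ is proportional to $\mathrm e^{(b+1)z}(1-\mathrm e^z)^{b-1}$ on $z<0$, and is log-concave. Hence $\zeta$ has a continuous log-concave density $\phi$, and
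$$\int|\phi'|=2\max\phi\le\frac2{\sqrt{\operatorname{Var}\zeta}}\le Cl^{-1/2}.$$
Condition on the coordinates outside $J$ and integrate by parts. The boundary term at $r$ is nonnegative and the one at $-\infty$ vanishes, so
$$\int_{-\infty}^r\partial_y\Psi(y,\tilde t_1,\tilde t_2)\,\phi(y-u')\,dy\ge-C_r\int\mathrm e^{(b-1)(u'+z)}\mathbf 1\{u'+z\le r\}\,|\phi'(z)|\,dz.$$
By Lemma 3.2, the expectation of the right-hand side is at least $-C_r\omega l^{-1/2}=-o(\omega)$. ∎

We now compare even and odd iterates through the symmetry of $T$, a device familiar from the cavity method; cf. [S13].

**Lemma 3.6.** *For fixed $k\ge1$, uniformly in $s\in[0,1]$,*
$$\int|p_{k+1}-p_k|\,d\Lambda\le\bigl(C_r/k+o(1)\bigr)M.$$

*Proof.* Let $0\le f\le f'\le1$ on $A$, and put $h=Tf$ and $h'=Tf'$. Apply Lemma 3.5 with $f_1=f'-f$ and $f_2=f+t(f'-f)$, and integrate over $t\in[0,1]$. This gives
$$\int(\mathrm e^{-h}-\mathrm e^{-h'})\,d\Lambda\le b\int(h'\mathrm e^{-h'}-h\mathrm e^{-h})\,d\Lambda+o(M).$$
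Take for $f,f'$ the functions $sp_{j-1},sp_j$ in increasing order. By the symmetry of $T$,
$$\begin{aligned}\int|p_{j+1}-p_j|\,d\Lambda&\le b\,\Bigl|\int(p_{j+1}Tp_j-p_jTp_{j-1})\,d\Lambda\Bigr|+o(M)\\&\le b\int|p_{j+1}-p_{j-1}|\,T1\,d\Lambda+o(M).\end{aligned}$$
Since the intervals $I_j$ are nested, the left-hand side decreases in $j$, and $\sum_{j\ge1}|p_{j+1}-p_{j-1}|\le1$. Averaging over $j=1,\dots,k$ gives the bound $2b\mathcal E/k+o(M)$. Now use Lemma 3.3. ∎

We shall also use Stone's local limit theorem [S65]. For a fixed tree as in (3.7), the vector $Y=(u(\xi_i))_{i\le v}$ is, up to a shift, a sum of $d$ i.i.d. vectors. Let $\varphi_b$ be the centered Gaussian density with the covariance of one summand. For fixed $\delta>0$, uniformly in $z\in\mathbb R^v$,
$$d^{v/2}\,\mathbb P\{Y-\mathbb EY\in z+[0,\delta)^v\}=\delta^v\varphi_b(z/\sqrt d)+o(1).\tag{3.9}$$
This is also uniform in bounded $b$. Indeed, the summands have uniformly bounded third moments, and their laws dominate a fixed multiple of Lebesgue measure on a fixed cube (take all states in $[0.8,0.9]$). Their characteristic functions therefore have a uniform nondegenerate expansion at the origin. Outside any neighborhood of the origin, their moduli are uniformly bounded away from $1$. These are the inputs to the Fourier proof of (3.9).

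*Proof of Theorem 2.1.* Take $b=b_n$. Lemmas 3.3 and 3.4 with $r=0$, together with (3.4), give $H_{n,d}=O(M)$.

For the lower bound, keep $r=0$. Since $\mathbb E_\mu\log(2x^1)=g'(b)/2$, we have
$$\mathbb E_\mu u=\frac{\log(n\omega)-d\,a(b)}{2b-1}.\tag{3.10}$$
Consider (3.7) for a single edge.

If $d\ge2\log n$, then $b=\omega=1$ and $\mathbb E_\mu u\le0$. The central limit theorem gives $\mathbb P\{u(\xi_1),u(\xi_2)\le0\}\ge c_0$.

If $d<2\log n$, then $d\,a(b)=\log n$, so $\mathbb E_\mu u=O(\log d)$. The number $w=\omega\sqrt d$ satisfies $1/b\le w\le\sqrt d$ and $(b-1)w\le1$. By (3.9), the event $u(\xi_1),u(\xi_2)\in[-w,0]$ has probability at least $c_0w^2/d=c_0\omega^2$. On this event, the product in (3.7) is at least $\mathrm e^{-2}$.

In both cases the restriction to $U$ is negligible, so $\mathcal E\ge c_0M$. By (3.4), $H(\Lambda)\ge c_0M$, with a smaller constant. As $H(\Lambda)$ increases with $r$, Lemma 3.4 with $r$ large gives $H_{n,d}\ge c_0M/2$ eventually.

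Next, (3.2) and Lemmas 3.1, 3.3 and 3.6 give $|H(\Lambda)-\nu(\Lambda)|\le(C_r/k+o(1))M$ for all $r$ and $k$. By Lemma 3.4,
$$\limsup_{n\to\infty}\frac{|H_{n,d}-\mathbb ER_{n,d}|}M\le C\mathrm e^{-r}+\frac{C_r}k.$$
Letting $k\to\infty$ and then $r\to\infty$ proves that $\mathbb ER_{n,d}\sim H_{n,d}$.

It remains to prove concentration. By Dilworth's theorem, the sample splits into $n-R_{n,d}$ chains. Those with two or more points contain at most $2R_{n,d}$ points in total. Removing any one point lowers $R_{n,d}$ by at most one, and removing a point that forms a chain by itself leaves it unchanged. The Efron–Stein inequality therefore gives $\operatorname{Var}R_{n,d}\le2\,\mathbb ER_{n,d}$. Since $M\to\infty$, convergence in $L^2$ follows. ∎

## 4. Proof of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* For (i) and (ii), use the construction of Section 3 with $b=1$. Then $\omega=1$, $M=n^22^{-d}$, and $\mathrm e^{u(x)}=n\prod_kx^k$. This choice is allowed because $M\to\infty$ and $M=o(n)$. We have $T1\le\mathrm e^r$, and the error in Lemma 3.4 is $o(M)$ for every fixed $r$. Thus (3.4) and (3.7) give
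$$\exp(-2\mathrm e^r)\,\mathbb P\{\xi_1,\xi_2\in A\}-o(1)\le\frac{H_{n,d}}M\le\mathbb P\{\xi_1,\xi_2\in A\}+o(1).\tag{4.1}$$

Each coordinate pair $(x,y)$ of $(\xi_1,\xi_2)$ is uniform on the triangle $x+y\ge1$ in the unit square. Hence $\log x$ and $\log y$ have mean $-\frac12$ and variance $\frac14$, and
$$\mathbb E[\log x\log y]=-2\int_0^1\bigl(x+(1-x)\log(1-x)\bigr)\log x\,dx=\frac{\pi^2}6-\frac32.$$
Their correlation is $\frac{2\pi^2}3-7$. After standardization, the condition $u\le r$ has threshold $(d-2\log n+2r)/\sqrt d$. By the central limit theorem, $\mathbb P\{\xi_1,\xi_2\in A\}$ tends to $1$ in case (i) and to $\mathbb P\{Z_1\le c,Z_2\le c\}$ in case (ii). Letting $r\to-\infty$ in (4.1) proves both statements.

For (iii), return to $b=b_n$. Since $a(b)-a(1)=(2\log n-d)/(2d)$ and $a$ is locally Lipschitz, we have $(b-1)\sqrt d\to\infty$. Thus $\omega\to0$. By (1.2), $M\le\omega n^22^{-d}$, and the first claim follows from Theorem 2.1.

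Suppose now that $d/\log n\to\alpha\in(0,2)$. Then $b\to b(\alpha)>1$ and $\omega\sqrt d\to1/(b(\alpha)-1)$. For a fixed tree, all the exponents $b\deg(i)-1$ in (3.7) are bounded away from zero. The integrand therefore decays exponentially on $(-\infty,r]^v$. By (3.9) and (3.10),
$$\frac{m(\mathcal T)}M\to2(b-1)^v\varphi_b(0)\prod_{i=1}^v\frac{\mathrm e^{(b\deg(i)-1)r}}{b\deg(i)-1}\,\Bigg|_{b=b(\alpha)}.\tag{4.2}$$

Call a function *polynomial* if it is obtained from constants by addition, multiplication and application of $T$, through a formula independent of $n$. For polynomial $f$ and $f'$, the integral $\int f'\,Tf\,d\Lambda$ is a fixed linear combination of numbers $m(\mathcal T)$. By (4.2), it converges after division by $M$.

Fix $r,k,s$ and write
$$1-p_{k+1}=sTp_k\cdot\chi(sTp_k),\qquad\chi(z)=\frac{1-\mathrm e^{-z}}z,\quad\chi(0)=1.$$
Since $T1\le C_r$, induction on $k$ and the Weierstrass theorem give, for each $\varepsilon\in(0,1)$, polynomial functions $f$ and $f'$ uniformly within $\varepsilon$ of $p_k$ and $\chi(sTp_k)$. Then
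$$\int|1-p_{k+1}-sf'\,Tf|\,d\Lambda\le3\varepsilon\int T1\,d\Lambda\le C_r\varepsilon M.$$
Consequently, $M^{-1}\int(1-p_{k+1})\,d\Lambda$ has a limit depending only on $\alpha,r,k,s$. It is bounded by $C_r$, so its integral over $s\in[0,1]$ converges too.

By (3.2) and Lemmas 3.1, 3.3, 3.4 and 3.6, this integral differs from $H_{n,d}/M$ by at most $C\mathrm e^{-r}+C_r/k+o(1)$. Hence $H_{n,d}/M$ converges to a limit depending only on $\alpha$. The limit is positive and finite by Theorem 2.1. ∎

*Proof of Theorem 2.3.* Take $b=b_n$. The map $Q_b$ carries $G_b$ to $\mathsf{Beta}(b+1,b)$ and preserves uniform distances between distribution functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, the points that are not $\varepsilon$-regular form, in the new coordinates, a reflection-invariant set of $\mu$-measure at most $2\mathrm e^{-2\varepsilon^2d}$.

Consider the bipartite graph built from the first $N^-$ points, as in the proof of Lemma 3.4. Let $\nu^-$ be the size of its maximum matching, and let $B$ be the number of its edges having an endpoint that is not $\varepsilon$-regular. By (3.5),
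$$\mathbb EB\le C_rMd\,\mathrm e^{-2\varepsilon^2d}=o(M).$$

On the event $\{N^-\le n\}$, every optimal set contains an endpoint of each edge of a maximum matching. Hence $\nu^-\le R_{n,d}$, and every optimal set contains at most $R_{n,d}-\nu^-+B$ points that are not $\varepsilon$-regular. By Lemma 3.4 and (3.3),
$$\mathbb E[R_{n,d}-\nu^-;N^-\le n]\le\mathbb ER_{n,d}-\mathbb E\nu^-+\mathbb E[N^-;N^->n]\le(C\mathrm e^{-r}+o(1))M.$$
By Theorem 2.1, $R_{n,d}\ge c_0M$ with probability tending to $1$. Markov's inequality now bounds the probability that the assertion fails by $C\mathrm e^{-r}/\varepsilon+o(1)$. Letting $r\to\infty$ completes the proof. ∎
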